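# Causal Link Discovery with Prior-Free False Positive Control: A Sharp Threshold at One Sample per Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the sample cost of controlling false positive edges over all linear Gaussian causal models with equal noise variances. Shaska and Mitra showed that such control is possible, using an exponential-time algorithm that knows the noise variance and has no false negative guarantee. We introduce $\epsilon$-GROW, which runs in time $\mathcal O(nd^2+d^4)$ on $n$ samples of $d$ variables and does not know the variance. For every graph and every $n$, it declares a false or misdirected edge with probability at most $\epsilon$. If all edges have strength at least $\kappa\le 1$, it recovers the graph from $d+\mathcal O(\kappa^{-2}\log(d/\epsilon))$ samples. This order is optimal, and so is the coefficient of $d$. The threshold $n=d$ persists even for a graph with a single edge: if $n\le\alpha d$ with $\alpha<1$, every detector that controls false positives for all graphs and variances misses that edge with probability at least $(1-\epsilon)^2\sqrt{1-\alpha}-o(1)$.

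## I. Introduction

An edge reported by a causal discovery algorithm is often read as a scientific finding, so a false edge can cost more than a missed one. Shaska and Mitra [1] formalize this asymmetry as *Neyman-Pearson causal discovery*, in which false negatives are minimized under a tolerance $\epsilon$ on false positives. They study linear Gaussian models with equal noise variances, where the graph is identifiable [2]. Their main guarantee [1, Theorem 2] is that the algorithm $\epsilon$-CUT meets the tolerance for every sample size and every prior on graphs. That algorithm needs the noise variance and examines up to $4^{d-2}$ pairs of regressions per pair of vertices. Its false negative rate is not bounded in [1], and we show that it need not vanish as $n$ grows.

We ask how many samples are needed to find the edges while keeping this prior-free guarantee, and whether polynomial time suffices.

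The closest work on error control is that of Strieder and Drton [3]. Their split likelihood ratio tests for causal effects are valid in finite samples in the same model, but require a search over causal orderings. Without equal variances, Jahn et al. [4] control a false discovery rate under a weak faithfulness condition and a degree bound, given a reliable undirected graph estimate. Zhao [5] studies the length of uniformly valid intervals for a total effect near a weak edge.

A second line of work, including [6], [7], recovers the graph under a promise about it. For in-degree at most $q$, edge weights bounded below and a bounded condition number, the optimal sample size has order $q\log(d/q)$ [8]. Daskalakis et al. [9] remove the condition number, and Shin et al. [10] reach order $q\log d$ in polynomial time under conditions on the covariance. These results say nothing about false edges when the promise fails. In contrast, our false positive guarantee needs no promise about the graph, and we show that it is incompatible with logarithmic sample sizes.

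We borrow several ideas. Growing a vertex set by thresholding conditional variances comes from [6], [9], [11]. Checking that no statistic is near its threshold before trusting a data-dependent choice resembles propose-test-release [12]. Our converse hides one variable inside others, as Shah and Peters [13] do in a nonparametric setting. Its second moment calculation extends the one for spiked covariance models [14], [15]. A related failure to adapt to sparsity is known for regression confidence intervals [16].

We make the following contributions.

1. We strengthen [1, Theorem 2] to family-wise control of directed edges, in polynomial time and with unknown variance. The same algorithm recovers the graph from $d+\mathcal O(\kappa^{-2}\log(d/\epsilon))$ samples. It also has a guarantee for individual edges when other edges are weak (Theorem 2).
2. We show that this sample size has the optimal order and the optimal coefficient of $d$ (Proposition 1).
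3. We show that the threshold $n=d$ holds at every fixed nonempty graph padded with isolated vertices. If the variance is known, order $d/\log^2d$ samples are still necessary there (Theorem 1).

Section II sets up the problem and Section III states the limits. Section IV presents $\epsilon$-GROW, Section V compares it with earlier algorithms, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

We observe $n$ independent copies of
$$X=AX+W,\qquad W\sim\mathcal N(0,\sigma^2I).$$
Here $A$ is the weighted adjacency matrix of a directed acyclic graph (DAG) on a set $\mathcal V$ of $d\ge2$ vertices, and $A_{ij}\ne0$ means $j\to i$. The support is defined by $\chi_{ij}=1$ if $A_{ij}\neq0$ or $A_{ji}\ne0$, and $\chi_{ij}=0$ otherwise.

Let $\mathrm{pa}(i)$ be the parents of $i$. Let $\mathrm{nd}(i)$ be the vertices other than $i$ and its descendants. A set is *ancestral* if it contains the parents of each of its members. Logarithms are natural.

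### A. Error Metrics

For a prior on $A$ and a detector $\hat\chi$, the rates used in [1] are
$$\epsilon^+=\frac{\mathbb E\sum_{i\ne j}\mathbf 1\{\hat\chi_{ij}=1,\chi_{ij}=0\}}{\mathbb E\sum_{i\ne j}\mathbf 1\{\chi_{ij}=0\}},\qquad
\epsilon^-=\frac{\mathbb E\sum_{i\ne j}\mathbf 1\{\hat\chi_{ij}=0,\chi_{ij}=1\}}{\mathbb E\sum_{i\ne j}\mathbf 1\{\chi_{ij}=1\}},$$
with $0/0=0$. Fix $\epsilon\in(0,1)$. A possibly randomized detector is *valid at $\sigma$* if, for that noise level, $\epsilon^+\le\epsilon$ under every prior. This is the guarantee of [1, Theorem 2]. The detector is *valid* if it is valid at every $\sigma>0$.

**Lemma 1.** *A detector is valid at $\sigma$ if and only if $\mathbb P_{A,\sigma}(\hat\chi_{ij}=1)\le\epsilon$ for every $A$ and every nonadjacent pair $i,j$.*

*Proof.* Sufficiency follows by averaging. For necessity, fix a topological order of $A$, and join every nonadjacent pair except $\{i,j\}$ by a forward edge of weight $\xi\ne0$. Under the point prior at this matrix, $\epsilon^+$ is the probability of declaring $\{i,j\}$. As $\xi\to0$, the law of the data converges in total variation to its law under $A$. ∎

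### B. Definitions

For $k\notin U\subseteq\mathcal V$, let
$$g(k\mid U)=\log\frac{\operatorname{Var}(X_k\mid X_U)}{\sigma^2}.$$
This quantity does not increase when $U$ grows.

**Definition 1.** The *strength* of an edge $j\to i$ is $s_{ij}=g(i\mid\mathrm{nd}(i)\setminus\{j\})$. The smallest strength in the graph is $\kappa(A)$. The *local strength* of $j\to i$ is
$$\kappa_{ij}=\max_{U\subseteq\mathcal V\setminus\{i\}}\ \min\Big\{g(i\mid U\setminus\{j\}),\ \min_{k\notin U\cup\{i\}}g(k\mid U)\Big\}.\tag{1}$$
Empty minima are $+\infty$.

**Lemma 2.** *Let $\tau_j=1+\sum_kA_{kj}^2$, and let $k\notin U$.*

1. *Every edge satisfies $s_{ij}\ge\log(1+A_{ij}^2/\tau_j)>0$.*
2. *If $\mathrm{pa}(k)\subseteq U$, then $g(k\mid U)\le0$, with equality when $U$ is ancestral.*
3. *If $U$ is ancestral and omits a parent $l$ of $k$, then $g(k\mid U)\ge s_{kl}$.*

*Proof.* The noise $W_i$ is independent of $X_{\mathrm{nd}(i)}$, so
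$$\sigma^2e^{s_{ij}}=\sigma^2+A_{ij}^2\operatorname{Var}(X_j\mid X_{\mathrm{nd}(i)\setminus\{j\}}).$$
The last variance is at least $\operatorname{Var}(X_j\mid X_{\mathcal V\setminus\{j\}})$. This equals $\sigma^2/\tau_j$, because the precision matrix is $\sigma^{-2}(I-A)^\top(I-A)$. Part 1 follows.

Predicting $X_k$ from its parents leaves the error $W_k$, which gives the inequality in part 2. An ancestral set that omits $k$ lies in $\mathrm{nd}(k)$. This gives both the equality and part 3. ∎

Taking $U=\emptyset$ shows that $\sigma^2=\min_k\operatorname{Var}(X_k)$. Taking $U=\mathrm{nd}(i)$ in (1) shows that $\kappa_{ij}\ge\kappa(A)$. More precisely, $\kappa_{ij}\ge\kappa$ whenever $s_{ij}\ge\kappa$ and each descendant of $i$ receives an edge of strength at least $\kappa$ from $i$ or another descendant. The remaining edges may be arbitrarily weak. The parameter $\max_j\tau_j$ is the one introduced in [9].

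## III. Fundamental Limits

Our first converse concerns very sparse graphs.

**Theorem 1.** *Fix a weighted DAG and one of its edges $j\to i$. Add isolated vertices until there are $d$ vertices, and let $\mathbb P$ be the law of the data with $\sigma=1$. Consider any sequence of detectors as $d\to\infty$.*

*(a) If the detectors are valid and $n\le\alpha d$ for a fixed $\alpha\in(0,1)$, then*
$$\liminf_{d\to\infty}\mathbb P(\hat\chi_{ij}=0)\ge(1-\epsilon)^2\sqrt{1-\alpha}.$$

*(b) If the detectors are valid at $\sigma=1$ and $n=o(d/\log^2d)$, then*
$$\liminf_{d\to\infty}\mathbb P(\hat\chi_{ij}=0)\ge1-\epsilon.$$

The proof is in Appendix A. It deletes the edge and relays $X_j$ to $X_i$ through the isolated vertices, along a random direction of very small variance. Equal noise variances force those vertices to have slightly inflated marginal variances. We arrange this inflation so that a random ordering conceals it.

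The second converse gives the dependence on strength. It applies to all detectors, valid or not.

**Proposition 1.** *Let $d\ge3$, $0<\kappa\le1/64$, $\epsilon<1/4$ and $\sigma=1$. Suppose a detector satisfies $\mathbb P_A(\hat\chi=\chi)\ge1-\epsilon$ whenever $\kappa(A)\ge\kappa$. Then*
$$n\ge d-3+\frac{\log(1/(4\epsilon))}{8\kappa^2}
\qquad\text{and}\qquad
n\ge\frac{(1-\epsilon)\log\lfloor d/3\rfloor-\log2}{8\kappa^2}.$$

The proof is in Appendix B. The second inequality is a support version of a lower bound in [9].

## IV. $\epsilon$-GROW

Suppose a set $S$ is known to contain the parents of $i$. If $j$ is not a parent, regressing $X_i$ on $S\setminus\{j\}$ leaves variance at most $\sigma^2$. A larger residual therefore certifies the edge $j\to i$. We obtain such a set by withholding $i$ and repeatedly admitting every vertex whose residual is small. A wrong admission can reduce power, but it cannot create a false edge.

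The difficulty is normalization. When $n$ is close to $d$, a residual sum of squares must be divided by $n-|S|$. This is justified for a fixed set, but $S$ is chosen from the same data, and splitting the sample would double the leading term $d$. We therefore credit degrees of freedom only while every decision is clear. Until the first unclear decision, $S$ agrees with a deterministic set. After it, we rely on monotonicity of least squares.

Let $R(k\mid U)$ be the residual sum of squares from regressing $X_k$ on $X_U$ without an intercept. The name below stands for *Greedy Regression with One vertex Withheld*.

> **Algorithm 1: $\epsilon$-GROW.** If $n<d$, declare no edges. Otherwise set
> $$\nu=n-d+1,\quad \ell=\log\frac{8d^3}{\epsilon},\quad \eta=2\sqrt{\frac\ell\nu}+\frac{2\ell}\nu,\quad \hat\sigma^2=\min_k\frac{R(k\mid\emptyset)}n.$$
> For each vertex $i$:
>
> 1. Set $S=\emptyset$ and $r=0$.
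> 2. Repeat the following round until it adds no vertex.
>    - For every $k\notin S\cup\{i\}$, compute $y_k=\log\dfrac{R(k\mid S)}{(n-r)\hat\sigma^2}$.
>    - If some $y_k$ lies in $(2\eta,6\eta]$, freeze $r$ for the rest of the run for $i$.
>    - Add to $S$ every $k$ with $y_k\le2\eta$.
>    - If $r$ is not frozen, set $r=|S|$.
> 3. Declare $j\to i$ for every $j\in S$ with $R(i\mid S\setminus\{j\})>e^{2\eta}(n-r+1)\hat\sigma^2$.
>
> Set $\hat\chi_{ij}=1$ if either direction is declared.

The next lemma explains the choice of $\eta$.

**Lemma 3.** *Let $n\ge d$. For a fixed pair $(k,U)$ with $k\notin U$, with probability at least $1-2e^{-\ell}$,*
$$\left|\log\frac{R(k\mid U)}{(n-|U|)\sigma^2}-g(k\mid U)\right|\le\eta.\tag{2}$$

*Proof.* By joint Gaussianity, $R(k\mid U)/\operatorname{Var}(X_k\mid X_U)$ is chi-squared with $n-|U|\ge\nu$ degrees of freedom. The Chernoff bounds for the two tails are $e^{-\nu(e^\eta-1-\eta)/2}$ and $e^{-\nu(e^{-\eta}-1+\eta)/2}$. Both are at most $e^{-\ell}$, since
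$$e^\eta-1-\eta\ \ge\ e^{-\eta}-1+\eta\ \ge\ \frac{\eta^2}{2+\eta}\ \ge\ \frac{2\ell}{\nu}.\qquad∎$$

**Theorem 2.** *Let $\phi(x)=(256x^{-2}+32x^{-1})\log(8d^3/\epsilon)$. For every $n$, $A$ and $\sigma$, the following statements about $\epsilon$-GROW hold together with probability at least $1-\epsilon$.*

*(a) Every declared edge is an edge of $A$, with the declared direction.*

*(b) If $n\ge d+\phi(\kappa(A))$, the declared edges are exactly the edges of $A$.*

*(c) Every edge $j\to i$ with $n\ge d+\max\{\phi(\kappa_{ij}),\,2d/\kappa_{ij}\}$ is declared.*

*In particular, $\epsilon$-GROW is valid. If $n\ge d+\phi(\kappa)$, it also has $\epsilon^-\le\epsilon$ under every prior supported on $\{\kappa(A)\ge\kappa\}$.*

The proof is in Appendix C. We record four consequences.

1. **The sample size is optimal.** Let $n^*$ be the least $n$ at which some valid detector recovers $\chi$ with probability at least $1-\epsilon$ whenever $\kappa(A)\ge\kappa$. For $d\ge3$, $\kappa\le1/64$ and $\epsilon\le1/8$, Proposition 1 and Theorem 2 give
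$$n^*=\Theta\big(d+\kappa^{-2}\log(d/\epsilon)\big)$$
with absolute constants. If the second term is $o(d)$, then $n^*=(1+o(1))d$. If $\epsilon\le1/d$, then $n^*=d+\Theta(\kappa^{-2}\log(1/\epsilon))$.
2. **Sparsity does not move the threshold.** At any graph covered by Theorem 1, the algorithm with tolerance $1/d$ makes both error rates vanish using $d+\mathcal O(\log d)$ samples. With $n\le\alpha d$ and $\alpha<1$, no valid detector makes $\epsilon^-$ vanish.
3. **No structural input is needed.** The algorithm is given no variance, strength or degree bound. If the out-degree is bounded and the nonzero weights are bounded above and below in magnitude, Lemma 2 shows that $d+\mathcal O(\log(d/\epsilon))$ samples suffice. The in-degree and condition number may be arbitrary.
4. **Weak edges need not hide strong ones.** By (c), all edges of local strength at least a fixed constant are found from $\mathcal O(d+\log(1/\epsilon))$ samples, however small $\kappa(A)$ is.

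### A. Complexity Analysis

Forming the Gram matrix $G$ costs $\mathcal O(nd^2)$ arithmetic operations. Admitting one vertex updates a Schur complement of $G$ in $\mathcal O(d^2)$ operations, and its diagonal lists the values $R(k\mid S)$. Step 3 needs one matrix inversion, since
$$R(i\mid S\setminus\{j\})=R(i\mid S)+\hat b_j^2/(G_{SS}^{-1})_{jj},\qquad \hat b=G_{SS}^{-1}G_{Si}.$$
Each $i$ thus costs $\mathcal O(d^3)$, and the total is $\mathcal O(nd^2+d^4)$.

## V. Comparison Algorithms

### A. $\epsilon$-CUT

For a pair of vertices, $\epsilon$-CUT [1] compares their residual sums of squares over all candidate parent sets. For sets of sizes $p$ and $q$, its threshold is $\sigma^2(2t+|p-q|)$, where $t$ solves
$$\mathbb P\big(|\chi^2_{n-p}-(n-p)|>t\big)+\mathbb P\big(|\chi^2_{n-q}-(n-q)|>t\big)=\epsilon.$$
It declares an edge only if every absolute difference exceeds its threshold.

**Proposition 2.** *Consider the chain $1\to2\to3$ with $A_{21}=1$, $A_{32}=1/\sqrt2$ and $\sigma=1$. For every $n\ge2$, $\epsilon$-CUT misses the edge $\{1,2\}$ with probability at least $1-\epsilon$.*

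*Proof.* Here $\operatorname{Var}(X_1)=\operatorname{Var}(X_2\mid X_3)=1$. Hence $R(1\mid\emptyset)\sim\chi^2_n$ and $R(2\mid\{3\})\sim\chi^2_{n-1}$. They differ by more than $2t+1$ only if one of them is more than $t$ from its mean. This has probability at most $\epsilon$. ∎

On this chain $\kappa(A)=\log(3/2)$, so $\epsilon$-GROW succeeds with $\mathcal O(\log(2/\epsilon))$ samples.

| | $\epsilon$-CUT | $\epsilon$-GROW |
|---|---|---|
| Noise variance | known | unknown |
| Proved false positive control | per pair | family-wise, with directions |
| Samples for recovery | can fail for every $n$ | $d+\phi(\kappa(A))$ |
| Operations | $\mathcal O(d^44^{d}(n+d))$ | $\mathcal O(nd^2+d^4)$ |

### B. Sparse Recovery Methods

The methods of [8]–[10] recover a one-edge graph from $\mathcal O(\log d)$ samples. By Theorem 1(b), a method that does so with probability tending to one is not valid for large $d$. This holds at every fixed tolerance $\epsilon<1$, even with known variance. Thus no recalibration can give these methods the guarantee of [1] while keeping their sample size.

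## VI. Conclusions

Prior-free false positive control is compatible with polynomial time and with the optimal worst-case sample size for recovery. With unknown variance, the threshold is one sample per vertex, both in the worst case and for a graph with one edge.

We have not shown that the term $d/\kappa_{ij}$ in Theorem 2(c) is necessary. With known variance, our bounds for padded graphs differ by a factor $\log^2d$. The constants in $\phi$ are conservative, and we make no empirical claim for very small samples.

## Appendix

### A. Proof of Theorem 1

Call the original vertices the *core*, and let $D=d-\mathcal O(1)$ be the number of added vertices. Implied constants may depend on the core. Throughout, $d$ is large and $n\le\alpha d$. We work with $Y=(I-A)X$, which is standard Gaussian under $\mathbb P$.

**Step 1: random models without the edge.** Set
$$h=d^{-0.9},\qquad m=\lceil4h^{-1}\log d\rceil,\qquad N=D-m=(1-o(1))d.$$
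Choose a topological order of $A$ as follows. List the core vertices in $\mathrm{nd}(i)$, then the added vertices in uniformly random order, then $i$, then its descendants. Call the first $N$ added vertices the *head* and the last $m$ the *tail*. Define $u\in\mathbb R^d$ by these rules.

- On the head, $u$ is uniform on the sphere of radius $\sqrt N$.
- At the $q$-th tail vertex, $u$ equals $\pm(1-h)^{q/2}$, with independent fair signs.
- At $i$, $u_i=(1-h)^{(m+1)/2}\le d^{-2}$.
- At every other core vertex $l$, $u_l=A_{ij}(u_i/h)\,[(I-A)^{-1}]_{jl}$.

The last expression vanishes unless $l$ is $j$ or an ancestor of $j$. The core part of $u$ has norm $o(1)$, so $N\le\|u\|^2\le(1+o(1))N$.

Let $\tilde u$ be the restriction of $u$ to the added vertices. The even moments of a linear functional of the head vector are at most the corresponding Gaussian moments. Together with $\cosh x\le e^{x^2/2}$, this gives, for each fixed order and vector $z$,
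$$\mathbb E\,e^{\langle\tilde u,z\rangle}\le e^{\|z\|^2/2}.\tag{3}$$
Hence $\mathcal E=\{\max_k|u_k|\le\log d\}$ has probability $1-o(1)$. We condition on $\mathcal E$. This multiplies expectations of nonnegative functions by at most $1+o(1)$. The order of the added vertices remains uniform and independent of the values of $u$ listed in that order.

Temporarily number the vertices by their positions. Put $c=h/u_i^2$ and define, backwards from $c_d=c$,
$$h_k=c_ku_k^2,\qquad c_{k-1}=c_k(1-h_k).$$
Then $h_k=0$ after $i$, and $h_k=h$ at $i$ and on the tail. Before the tail, $0<c_k\le h$. Thus $0\le h_k\le h\log^2d$ everywhere.

Let $B_{kl}=-c_ku_ku_l$ for $l<k$, and $B_{kl}=0$ otherwise. For $x\in\mathbb R^d$ and $t_k=\sum_{l\le k}u_lx_l$, expansion gives
$$(x_k+c_ku_kt_{k-1})^2=(1-h_k)x_k^2+c_kt_k^2-c_{k-1}t_{k-1}^2.$$
Summing over $k$ yields
$$(I-B)^\top(I-B)=\operatorname{diag}(1-h_k)+c\,uu^\top.\tag{4}$$

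Define $\tilde A$ by $I-\tilde A=(I-B)(I-A)$. This matrix is strictly lower triangular in our order, so it is a DAG with $\tilde A_{ji}=0$. By the choice of $u$ on the core,
$$[(I-\tilde A)X]_i=Y_i+\frac h{u_i}\sum_{l\text{ before }i}u_lY_l=Y_i+A_{ij}X_j+\frac h{u_i}\sum_{l\text{ added}}u_lX_l.$$
The coefficient of $X_j$ in $Y_i$ is $-A_{ij}$. Hence $\tilde A_{ij}=0$ too, and $i,j$ are nonadjacent in $\tilde A$.

Give $\tilde A$ the noise variance $1/\omega$. For part (a), let $1/\omega$ be the average of $1-h_k$ over the added vertices. For part (b), let $\omega=1$. By (4), the precision matrix of $Y$ in this model is
$$\Theta=\Lambda+aa^\top,\qquad \Lambda=\operatorname{diag}(1+\delta_k),\quad \delta_k=\omega(1-h_k)-1,\quad a=\sqrt{\omega c}\,u.$$
In both cases $|\delta_k|\le\bar\delta:=d^{-0.85}$.

Return to the original vertex labels, and let $\mathbb Q$ be the mixture of the $n$-sample laws of these models. Lemma 1 gives
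$$\mathbb Q(\hat\chi_{ij}=0)\ge1-\epsilon.\tag{5}$$

**Step 2: the second moment.** Let primes denote an independent copy of the construction. Gaussian integration gives
$$M:=\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\mathbb E\left[\frac{\det\Theta\,\det\Theta'}{\det(\Theta+\Theta'-I)}\right]^{n/2}.$$
Put $\Gamma=\Lambda+\Lambda'-I\succ0$. Let $\rho$ be the cosine of the angle between $u$ and $u'$ in the inner product defined by $\Gamma^{-1}$. With $x=a^\top\Gamma^{-1}a$ and $x'=a'^\top\Gamma^{-1}a'$, the matrix determinant lemma gives $\det\Theta=\det\Lambda\,(1+a^\top\Lambda^{-1}a)$ and
$$\det(\Theta+\Theta'-I)=\det\Gamma\,\big[(1+x)(1+x')-xx'\rho^2\big]\ge\det\Gamma\,(1+x)(1+x')(1-\rho^2).$$

Define $p_k=(a_k^2/\Lambda_{kk})/(1+a^\top\Lambda^{-1}a)$. Then $\sum_kp_k\le1$ and $0\le p_k\le2(\log^2d)/N\le\bar\delta$. Moreover,
$$\log\frac{1+a^\top\Lambda^{-1}a}{1+x}=-\log\Big(1-\sum_k\frac{p_k\delta'_k}{\Gamma_{kk}}\Big)=\sum_kp_k\delta_k'+\mathcal O(\bar\delta^2),$$
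$$\log\frac{\det\Lambda\det\Lambda'}{\det\Gamma}=\sum_k\log\Big(1+\frac{\delta_k\delta_k'}{\Gamma_{kk}}\Big)=\sum_k\delta_k\delta'_k+\mathcal O(d\bar\delta^3).$$
The core contributes $\mathcal O(\bar\delta^2)$ to these sums. Since $n\bar\delta^2\to0$ and $nd\bar\delta^3\to0$,
$$M\le(1+o(1))\,\mathbb E\big[e^Z(1-\rho^2)^{-n/2}\big],\qquad Z=\frac n2\sum_{k\text{ added}}(\delta_k\delta'_k+p_k\delta'_k+p'_k\delta_k).\tag{6}$$

**Step 3: the diagonal term.** Condition on the primed copy and on the values of $u$ listed in order. Then $Z$ is a function of a uniform permutation. Its conditional mean is
$$\frac n{2D}\Big(\sum\delta_k\sum\delta'_k+\sum p_k\sum\delta'_k+\sum p'_k\sum\delta_k\Big),$$
with all sums over the added vertices. In part (a), this is zero by the choice of $\omega$.

In part (b), $\delta_k=-h_k$. The matrix in (4) has determinant one, and $c\le d^9$. Therefore
$$\sum_kh_k\le-\sum_k\log(1-h_k)=\log\Big(1+c\sum_k\frac{u_k^2}{1-h_k}\Big)=\mathcal O(\log d).$$
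The conditional mean is then $\mathcal O(n\log^2d/d)=o(1)$.

A transposition changes $Z$ by at most $6n\bar\delta^2$. This also bounds the martingale increments obtained by revealing the permutation one entry at a time. Since $d(n\bar\delta^2)^2\le d^{-0.4}$, the Azuma–Hoeffding bound gives
$$\mathbb Ee^{\lambda Z}\le1+o(1)\quad\text{for every fixed }\lambda>0.\tag{7}$$

**Step 4: the angle.** We claim that, for every fixed $\theta\in(0,1)$,
$$\limsup_{d\to\infty}\mathbb E(1-\rho^2)^{-\theta d/2}\le(1-\theta)^{-1/2}.\tag{8}$$
Condition on $u'$ and on the order used for $u$. Fix a small $\xi>0$.

We first treat $\rho^2>\xi$. Since $\|\Gamma-I\|\le2\bar\delta$,
$$1-\rho^2=\min_t\frac{\|u-tu'\|_{\Gamma^{-1}}^2}{\|u\|_{\Gamma^{-1}}^2}\ge(1-o(1))\,\beta,$$
where $\beta$ is the squared sine of the Euclidean angle between the restrictions of $u$ and $u'$ to the head of $u$. Before conditioning on $\mathcal E$, the variable $\beta$ has law $\mathrm{Beta}(\frac{N-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{N-1}2,1)$, so $\Pr(\beta\le y)\le y^{(N-1)/2}$.

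Fix $\theta'\in(\theta,1)$. For large $d$ it follows that
$$\Pr\big(-\log(1-\rho^2)\ge v\big)\le2e^{-\theta'dv/2}\quad\text{for all }v\ge\xi.$$
Integrating this tail shows that $\{\rho^2>\xi\}$ contributes $o(1)$ to (8).

Now suppose $\rho^2\le\xi$, so that $-\log(1-\rho^2)\le\rho^2/(1-\xi)$. The cosine $\rho$ is within $\mathcal O(\bar\delta)$ of the Euclidean cosine, and $\sqrt N\bar\delta\to0$. Hence
$$\sqrt N|\rho|\le|H|+o(1),\qquad H=\langle\tilde u,\tilde u'\rangle/\|u'\|.$$
In particular, $d\rho^2\le(1+\xi)H^2+o(1)$.

Before conditioning on $\mathcal E$, (3) gives $\mathbb Ee^{\lambda H}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim\mathcal N(0,s)$ yields $\mathbb Ee^{sH^2/2}\le(1-s)^{-1/2}$ for $0<s<1$. Take $s=\theta(1+\xi)/(1-\xi)$, let $d\to\infty$, and then let $\xi\to0$. This proves (8).

**Step 5: conclusion.** Take $\theta\in(\alpha,1)$. Apply Hölder's inequality to (6), with exponent $\theta/\alpha$ on the angle factor. Using (7) and (8), and letting $\theta\downarrow\alpha$, we get
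$$\limsup_{d\to\infty}M\le(1-\alpha)^{-1/2}.$$
By (5) and the Cauchy–Schwarz inequality, $(1-\epsilon)^2\le M\,\mathbb P(\hat\chi_{ij}=0)$. This proves (a).

In part (b), the bound on $M$ holds for every $\alpha\in(0,1)$, so $M\to1$. The total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\frac12\sqrt{M-1}$, and (5) proves (b). ∎

### B. Proof of Proposition 1

Let $b=2\sqrt\kappa\le1/4$, and consider two models on three vertices:
$$\begin{aligned}
B_0:&\quad Y_1=W_1,\quad Y_3=W_3,\quad Y_2=Y_1+bY_3+W_2,\\
B_1:&\quad Y_1=W_1,\quad Y_2=Y_1+W_2,\quad Y_3=b(Y_2-Y_1)+W_3.
\end{aligned}$$
Vertices $1$ and $3$ are adjacent only in $B_1$. By Lemma 2, all strengths are at least $\log(1+b^2/3)\ge\kappa$.

In both models, $(Y_2-Y_1,Y_3)$ is independent of $Y_1$ and has off-diagonal covariance $b$. Its variances are $(1+b^2,1)$ under $B_0$ and $(1,1+b^2)$ under $B_1$. The Kullback–Leibler divergence in either direction is therefore $b^4/2=8\kappa^2$.

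**First inequality.** Add $d-3$ independent standard Gaussian roots $Z_k$, and observe them together with $Y+\sum_k\xi_kZ_k$. Draw the vectors $\xi_k=(a,\,a+a',\,a'')^\top$ independently, with $a,a',a''$ independent and uniform on $[L,2L]$, where $L\ge1$.

The result is an equal-variance DAG. The weights leaving root $k$ are $(a,a'-ba'',a'')$ under $B_0$ and $(a,a',a''-ba')$ under $B_1$. They lie in $[L/2,2L]$, so these edges have strength at least $\log(1+1/52)\ge\kappa$. The bounds for the other edges are unchanged.

Write $\mathbf Z$, $\mathbf Y$ for the sample matrices and $\Xi$ for the matrix with rows $\xi_k^\top$. With $\mathbf Z^+$ the pseudoinverse, the data consist of $\mathbf Z$ and
$$(I-\mathbf Z\mathbf Z^+)\mathbf Y+\mathbf Z(\Xi+\mathbf Z^+\mathbf Y).$$
As $L\to\infty$, a fixed translation changes the law of $\Xi$ by $o(1)$ in total variation. By dominated convergence, replacing $\Xi+\mathbf Z^+\mathbf Y$ by $\Xi$ changes the law of the data by $o(1)$.

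The projection $I-\mathbf Z\mathbf Z^+$ almost surely has rank $n'=\max\{n-d+3,0\}$. By rotational invariance, the modified data can be simulated from $n'$ samples of $Y$ without knowing which model holds. The detector thus yields a test of $B_0$ against $B_1$ from $n'$ samples, with both errors at most $\epsilon+o(1)$.

The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [17, Chapter 2]. Hence $2\epsilon\ge\frac12e^{-8\kappa^2n'}$. Since $\epsilon<1/4$, this forces $n'>0$ and gives the first inequality.

**Second inequality.** Take $J=\lfloor d/3\rfloor$ disjoint copies of $B_0$, leave the remaining vertices isolated, and replace a uniformly chosen copy by $B_1$. The $J$ supports are distinct. Each law has divergence $8n\kappa^2$ from the law with no replacement, which bounds the mutual information between the choice and the data. Fano's inequality gives $(1-\epsilon)\log J\le8n\kappa^2+\log2$. ∎

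### C. Proof of Theorem 2

If $n<d$, nothing is declared and (b), (c) are vacuous. Assume $n\ge d$. Solving $16(\sqrt{\ell/\nu}+\ell/\nu)<x$ for $\nu$ shows that
$$\nu\ge\phi(x)\quad\Longrightarrow\quad8\eta<x.\tag{9}$$

**Step 1: a fixed family of regressions.** For each $i$, define deterministic sets by $P_0^i=\emptyset$ and
$$P^i_{t+1}=P_t^i\cup\{k\notin P_t^i\cup\{i\}:\ g(k\mid P_t^i)\le4\eta\}.$$
This sequence takes at most $d$ values. For each edge $j\to i$, fix a maximizer $U_{ij}$ in (1). Consider four families of pairs:

- (F1) $(k,P_t^i)$, for all $i,t$ and $k\notin P_t^i$;
- (F2) $(k,P_t^i\cup\mathrm{pa}(k))$, for all $i,t$ and $k\notin P_t^i$;
- (F3) $(i,(P_t^i\cup\mathrm{pa}(i))\setminus\{j\})$, for all $i,t$ and $j\ne i$;
- (F4) $(i,U_{ij}\setminus\{j\})$ and $(k,U_{ij})$, for all edges $j\to i$ and $k\notin U_{ij}\cup\{i\}$.

Each family has at most $d^3$ members. By Lemma 3, (2) holds for all of them with probability at least $1-8d^3e^{-\ell}=1-\epsilon$. We work on this event from now on. Since (F1) contains every $(k,\emptyset)$ and $\sigma^2=\min_k\operatorname{Var}(X_k)$,
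$$e^{-\eta}\sigma^2\le\hat\sigma^2\le e^\eta\sigma^2.\tag{10}$$

**Step 2: the credited degrees of freedom.** Fix $i$ and drop the superscript. We claim that, after $t$ rounds in which $r$ has not been frozen, $S=P_t$ and $r=|P_t|$.

This is true for $t=0$. If it is true for $t$, then (F1) and (10) give, in the next round,
$$|y_k-g(k\mid P_t)|\le2\eta.\tag{11}$$
Suppose that round does not freeze $r$. Then each $k$ has either $y_k\le2\eta$ or $y_k>6\eta$. In the first case $g(k\mid P_t)\le4\eta$, and in the second $g(k\mid P_t)>4\eta$. The round therefore produces $P_{t+1}$, proving the claim.

After $r$ is frozen, $S$ can only grow. So at the start of every round, and at termination, there is a $t$ with
$$P_t\subseteq S\quad\text{and}\quad r=|P_t|.\tag{12}$$

**Step 3: proof of (a).** Suppose $k\notin S\cup\{i\}$ and $\mathrm{pa}(k)\subseteq S$ at the start of a round. Residual sums of squares do not increase when regressors are added. By (12), (F2), Lemma 2 and (10),
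$$R(k\mid S)\le R(k\mid P_t\cup\mathrm{pa}(k))\le e^\eta(n-r)\sigma^2\le e^{2\eta}(n-r)\hat\sigma^2.$$
Thus $k$ is admitted.

It follows that the final $S$ contains $\mathrm{nd}(i)$. Otherwise, the first vertex of $\mathrm{nd}(i)\setminus S$ in a topological order would have been admitted in the last round. In particular, $\mathrm{pa}(i)\subseteq S$.

Now let $j\in S$ be a nonparent of $i$. The set $U=(P_t\cup\mathrm{pa}(i))\setminus\{j\}$ contains $\mathrm{pa}(i)$, lies in $S\setminus\{j\}$, and has at least $r-1$ elements. By (F3), Lemma 2 and (10),
$$R(i\mid S\setminus\{j\})\le R(i\mid U)\le e^{2\eta}(n-r+1)\hat\sigma^2.$$
So $j\to i$ is not declared.

**Step 4: proof of (b).** By (9), $\kappa(A)>8\eta$. Suppose $P_t$ is ancestral. By Lemma 2, $g(k\mid P_t)$ equals $0$ if $\mathrm{pa}(k)\subseteq P_t$, and exceeds $8\eta$ otherwise. Hence $P_{t+1}$ is ancestral, and by (11) no $y_k$ lies in $(2\eta,6\eta]$.

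By induction, $r$ is never frozen, and the final $S$ is an ancestral set $P_t$ that omits $i$. It therefore lies in $\mathrm{nd}(i)$. With Step 3, this gives $S=\mathrm{nd}(i)$ and $r=|S|$. For a parent $j$ of $i$, (F3) and (10) now yield
$$R(i\mid S\setminus\{j\})\ge e^{s_{ij}-2\eta}(n-r+1)\hat\sigma^2>e^{2\eta}(n-r+1)\hat\sigma^2.$$
So every edge is declared.

**Step 5: proof of (c).** The hypothesis and (9) give $8\eta<\kappa_{ij}$ and
$$\log\frac{n+1}\nu\le\frac d\nu\le\frac{\kappa_{ij}}2.$$
By (2) and (10), each pair $(k,U)$ that this edge contributes to (F4) satisfies
$$R(k\mid U)\ge\nu e^{\kappa_{ij}-2\eta}\hat\sigma^2>(n+1)e^{2\eta}\hat\sigma^2.\tag{13}$$

While $S\subseteq U_{ij}$, every $k\notin U_{ij}\cup\{i\}$ has $R(k\mid S)\ge R(k\mid U_{ij})$. By (13), no such vertex is admitted. Hence $S\subseteq U_{ij}$ throughout the run.

Step 3 gives $j\in S$ at termination. Finally, $R(i\mid S\setminus\{j\})\ge R(i\mid U_{ij}\setminus\{j\})$, which exceeds the threshold by (13). So $j\to i$ is declared.

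The bounds on $\epsilon^+$ and $\epsilon^-$ follow from (a) and (b) by averaging over the prior. ∎
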